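\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\osc}{\operatorname{osc}}

\title{\textbf{The size of topological DeepONets and an entropy form of the Chen--Chen operator approximation theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ismailov proved that DeepONets with shallow branch and trunk networks approximate every continuous operator on a compact subset $V$ of a locally convex space. In this paper, we bound the size of these networks using only the metric entropy $H(\varepsilon)$ and the diameter of $V$. Size accounts for the number of neurons and for the magnitude of the parameters. For Lipschitz operators and any non-affine Lipschitz activation, the results are as follows. If $V$ is convex and $H(\varepsilon)\asymp\varepsilon^{-p}$ with $p<1$, the optimal size is $\exp(\Theta(\varepsilon^{-p}))$ in every locally convex space. The threshold is sharp: for every $p>1$, some convex set of entropy $O(\varepsilon^{-p})$ requires a larger power of $1/\varepsilon$ in the exponent. On an arbitrary compact set of entropy $O(\varepsilon^{-p})$, size $\exp(\varepsilon^{-p^2-4p-o(1)})$ suffices, and size $\exp(\varepsilon^{-p^2-p+o(1)})$ can be necessary.
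\end{abstract}

\section{Introduction}

Operator learning is concerned with the approximation of nonlinear maps
\[
G:V\longrightarrow C(K;\R^m),
\]
where $V$ is a compact set in an infinite-dimensional space and $K\subset\R^d$ is compact. A DeepONet \cite{Lu} approximates $G(u)(y)$ by a sum of products of a \emph{branch network} in $u$ and a \emph{trunk network} in $y$. Chen and Chen \cite{CC} showed that one hidden layer on each side is enough when the inputs are continuous functions. Ismailov \cite[Theorem~3.1]{Ism} extended this to compact subsets of any Hausdorff locally convex space $X$, with branch neurons that evaluate continuous linear functionals. More general output spaces are treated in \cite{Saini,Zappala}. These theorems do not say how large the networks must be.

The usual way to obtain a size bound is to encode $u$ by a few linear measurements and then approximate a function of these measurements. For Lipschitz functionals on a ball of $s$-smooth functions of $a$ variables, Mhaskar and Hahm \cite{MH} obtained in this way the error $(\log S/\log\log S)^{-s/a}$ with $S$ parameters. They also proved the lower bound $(\log S)^{-s/a}$ for continuous parameter selections. Upper bounds of the same form hold for deep ReLU networks \cite{Song} and deep DeepONets \cite{LZLS}. Exponential lower bounds for ReLU architectures and for bit complexity are given in \cite{LanSt,Lan}. More recently, Shukla and Karniadakis \cite{SK} split the error of a topological DeepONet into measurement, output and network terms. Liu and Shen \cite{LiuShen} obtained parameter bounds from widths and stable recovery, which they relate to the uniform approximation property of a Banach space.

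The aim of this paper is to find out what the covering numbers of $V$ imply by themselves. We assume nothing about the geometry of $X$, the widths of $V$, or the recovery of $u$ from few measurements. Let $H(\varepsilon)$ denote the entropy of $V$ in a continuous seminorm. Let $\mathfrak S(\varepsilon)$ denote the size needed to approximate all normalized Lipschitz operators within $\varepsilon$, for a fixed non-affine Lipschitz activation such as ReLU or $\tanh$. We prove the following.

\begin{itemize}
\item[1)] For every compact $V$, up to constants and a logarithmic factor,
\[
\log\mathfrak S(\varepsilon)\lesssim H(\varepsilon)^3\,H\bigl(\varepsilon/H(\varepsilon)\bigr).
\]
Thus polynomial entropy always gives singly exponential size. The finer scale $\varepsilon/H(\varepsilon)$ is needed: for every $p>0$ there is a set with $H(\varepsilon)=O(\varepsilon^{-p})$ and $\log\mathfrak S(\varepsilon)\ge\varepsilon^{-p(1+p)+o(1)}$.
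\item[2)] If $V$ is convex and $H(\varepsilon)\asymp\varepsilon^{-p}$ with $p<1$, then $\log\mathfrak S(\varepsilon)\asymp\varepsilon^{-p}$. Here the lower bound holds for the number of neurons, with no restriction on the weights.
\item[3)] For every $p>1$ there is a convex $V$ with $H(\varepsilon)=O(\varepsilon^{-p})$ and $\log\mathfrak S(\varepsilon)\ge\varepsilon^{-p(1+2p)/3+o(1)}$. Note that $p(1+2p)/3>p$.
\end{itemize}

The upper bounds come from one theorem, which is valid under exactly the hypotheses of \cite[Theorem~3.1]{Ism} and contains that result.

The paper has the following structure. Section~2 constructs partitions of unity on $V$ that small topological networks can approximate. Section~3 proves the upper and lower bounds for DeepONets. Section~4 gives examples.

\section{Entropy and topological networks on locally convex spaces}

In what follows, $X$ is a real Hausdorff locally convex space with dual $X^*$, and $q$ is a continuous seminorm on $X$. For a nonempty totally bounded set $V\subset X$, let $\cN_V(t)$ be the least number of closed $q$-balls of radius $t$, centered in $V$, that cover $V$. We put
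\[
H_V(t)=1+\log\cN_V(t),\qquad R=\sup_{u,v\in V}q(u-v).
\]
The convex hull $\co V$ is also totally bounded. Finite-dimensional spaces carry the sup norm unless another norm is specified, and $B=[-1,1]^D$. We write $|A|$ for volume or cardinality. The letter $C$ denotes constants that may change from line to line.

\begin{definition}[Size of a network]
A \emph{topological network} with activation $\sigma$ is a function
\[
g(u)=\sum_{i=1}^N c_i\,\sigma(f_i(u)-\theta_i),\qquad f_i\in X^*,\quad c_i,\theta_i\in\R,\quad N\ge1.
\]
It has \emph{size at most $S$ on $V$} if $N\le S$, $|c_i|\le S$, and $|f_i(u)-\theta_i|\le S$ for all $i$ and all $u\in V$.
\end{definition}

Recall that $\sigma$ is a \emph{Tauber--Wiener function} if networks on $\R$ approximate every continuous function uniformly on compact intervals. For such $\sigma$ and $S\ge1$, let $\kappa_\sigma(S)$ be the least integer $\kappa\ge S$ such that some network of size at most $\kappa$ on $[-S,S]$ approximates $\cos t$ there within $1/S$. This function is finite and nondecreasing. The following lemma uses an integral representation of a familiar kind; compare \cite{SX}.

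\begin{lemma}\label{lem:act}
If $\sigma$ is Lipschitz and not affine, then $\kappa_\sigma(S)\le C_\sigma S^{10}$.
\end{lemma}

\begin{proof}
For some $a$, the bounded Lipschitz function $\psi(t)=\sigma(t+a)-\sigma(t)$ is nonconstant. Choose $\varphi\in C_c^\infty(\R)$ such that $\Psi=\psi*\varphi$ is nonconstant. Since $\Psi$ is bounded, $\Psi''\not\equiv0$. For a suitable $\chi\in C_c^\infty(1/2,2)$ concentrated near $1$, the continuous function
\[
\Phi(t)=\int\Psi''(wt)\chi(w)\,dw=t^{-2}\int\Psi(wt)\chi''(w)\,dw
\]
is not identically zero, and it is $O(t^{-2})$ at infinity. Choose $\omega\ne0$ with $\widehat\Phi(\omega)=\int\Phi(s)e^{-i\omega s}ds\neq0$. Then
\[
e^{it}=\widehat\Phi(\omega)^{-1}\int\Phi(t/\omega-b)e^{i\omega b}\,db .
\]
For $|t|\le S$, restricting to $|b|\le CS$ causes an error of at most $1/(2S)$. What remains is a constant times the integral of
\[
\psi\bigl(w(t/\omega-b)-\theta\bigr)\varphi''(\theta)\chi(w)e^{i\omega b}
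\]
over a box of volume $O(S)$ in the variables $(\theta,w,b)$. The integrand is $O(S)$-Lipschitz there. The real part of a Riemann sum with mesh $S^{-3}/C$ is the required network.
\end{proof}

We first work in finite dimension.

\begin{definition}[Cost of a partition]
A \emph{partition of cost $W$} of a set $\Omega\subset\R^D$ is a family of at most $W$ functions $\psi_j:\Omega\to[0,1]$ with sum $1$, such that each set $\{\psi_j>0\}$ has diameter at most $18$ and
\[
\psi_j(x)=\int e^{i\xi\cdot x}\,d\nu_j(\xi)\quad(x\in\Omega),\qquad \int(1+\|\xi\|_1)\,d|\nu_j|(\xi)\le W,
\]
for some complex measures $\nu_j$.
\end{definition}

The cost is invariant under translations of $\Omega$. In our application $D$ will be exponential in the entropy, so the cost must not be exponential in $D$. For convex sets we achieve this by building a small convex body whose volume grows little when $\Omega$ is added to it.

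\begin{lemma}\label{lem:convex}
Let $\Omega\subset\R^D$ be bounded and convex, let $\lambda\ge4$, and suppose that
\[
\Gamma=\sum_{j\ge0}(4/\lambda)^jH_\Omega(\lambda^{-j-1})<\infty .
\]
Then there is a symmetric convex set $A$ with $B\subset A\subset3B$ and $|\Omega+A|\le e^{3\Gamma}|A|$. Moreover, $\Omega$ has a partition of cost $4D^2e^{2\Gamma}$.
\end{lemma}

\begin{proof}
Assume that $0\in\Omega$, and fix $J$ with $2^J\ge D$. Put
\[
U_j=(\Omega-\Omega)\cap\lambda^{-j}B,\qquad s_j=(\lambda/2)^j,\qquad A_j=B+\sum_{i=j}^Js_iU_i,
\]
with $A_{J+1}=B$. Since $s_jU_j\subset2^{-j}B$, the set $A=A_0$ lies between $B$ and $3B$. Let $d_j=\log(|A_j|/|A_{j+1}|)$. Then $d_J\le D\log(1+2^{-J})\le1$.

By the Brunn--Minkowski inequality, $s\mapsto\log|A_{j+1}+sU_j|$ is concave on $[0,\infty)$. Comparing its slopes on $[0,s_j]$ and $[s_j,s_j+s]$ gives
\begin{equation}\label{eq:BM}
\log|A_j+sU_j|-\log|A_j|\le (s/s_j)\,d_j,\qquad s\ge0 .
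\end{equation}
The set $\Omega$ is covered by $\cN_\Omega(\lambda^{-i})$ translates of $U_i$, for every $i$. Hence $U_j\subset\Omega-\Omega$ is covered by $\cN_\Omega(\lambda^{-j-1})^2$ translates of $2U_{j+1}$, and
\[
|A_j|=|A_{j+1}+s_jU_j|\le\cN_\Omega(\lambda^{-j-1})^2\,|A_{j+1}+2s_jU_{j+1}| .
\]
For $j<J$, this and \eqref{eq:BM} at the index $j+1$ yield
\[
d_j\le2H_\Omega(\lambda^{-j-1})+(4/\lambda)\,d_{j+1}.
\]
Thus $d_0\le2\Gamma+1$. Using \eqref{eq:BM} with $j=0$ and $s=1$, we obtain
\[
|\Omega+A|\le\cN_\Omega(1)\,|A_0+U_0|\le\cN_\Omega(1)e^{2\Gamma+1}|A|\le e^{3\Gamma}|A| .
\]

The rest follows the classical construction of cutoff functions in the Fourier algebra \cite[Section~2.6]{Rudin}. The set $\Omega'=\Omega+A+D^{-1}B$ lies in $(1+1/D)(\Omega+A)$, so $|\Omega'|\le e^{3\Gamma+1}|A|$. Split $\Omega'$ into measurable sets $E_a\subset a+5B$, where $a$ runs over a smallest $1$-net of $\Omega$. Let $Y$ and $Z$ be independent and uniform on $A$ and $D^{-1}B$, and put
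\[
\psi_a(x)=\PP(x+Y+Z\in E_a).
\]
These functions sum to $1$ on $\Omega$, and $\psi_a$ vanishes outside $a+9B$. The characteristic function $\phi(\xi)=\prod_i\frac{\sin(\xi_i/D)}{\xi_i/D}$ of $Z$ satisfies $(1+\|\xi\|_1)|\phi(\xi)|\le2D^2$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\int(1+\|\xi\|_1)|\widehat\psi_a(\xi)|\frac{d\xi}{(2\pi)^D}
\le\frac{2D^2}{|A|}\int|\widehat{\one_{E_a}}\,\widehat{\one_A}|\frac{d\xi}{(2\pi)^D}
\le2D^2\sqrt{\frac{|E_a|}{|A|}}\le4D^2e^{2\Gamma}.
\]
Fourier inversion completes the proof.
\end{proof}

For sets that are not convex we use short inclusion--exclusion formulas. The idea of shortening such formulas by a random ordering is due to Goaoc et al.\ \cite{Goaoc}, and sampling at dyadic rates is used for probabilistic polynomials in \cite{ABFR}. We need a version that is exact on whole cells, although the sets may cut through these cells.

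Fix $M$ nonempty sets, called \emph{cells}. A \emph{chain} is a sequence $\cF_0\subset\dots\subset\cF_h$ of finite indexed families of sets. For a cell $I$, let $r(I)$ be the first $r$ such that a member of $\cF_r$ contains $I$, and let $r(I)=h$ if there is none. The \emph{load} of $I$ is the number of members of $\cF_{r(I)}$ that meet $I$. A sequence $F_1,\dots,F_T$ with $T=2^h$ defines the chain $\cF_r=\{F_i:i\le2^r\}$.

Two properties of loads will be used. If chains are merged level by level, the new index $r(I)$ is the least of the old ones, so the new load is at most the sum of the old loads. Also, deleting all $F_i$ with $i>j$ from the chain of a sequence does not increase a load. Indeed, either $j\ge2^{r(I)}$ and the load is unchanged, or all remaining sets belong to the old family $\cF_{r(I)}$.

\begin{lemma}\label{lem:IE}
\begin{itemize}
\item[1)] Suppose that all loads are at most $b$. On the union of the cells, $\prod_{F\in\cF_h}(1-\one_F)$ equals a product of $h+1$ factors, each a signed sum of at most $M2^b$ products of at most $b$ indicators $\one_F$.
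\item[2)] Let $F_1,\dots,F_T$ be independent, identically distributed random sets, and let $I$ be a cell such that
\begin{equation}\label{eq:ratio}
\PP(F_1\cap I\ne\emptyset)\le2\,\PP(F_1\supset I)+1/T .
\end{equation}
Then the load $\Lambda$ of $I$ satisfies $\E e^{\Lambda/160}\le3$.
\end{itemize}
\end{lemma}

\begin{proof}
1) Let $\mathcal K_r$ consist of the empty family and of all subfamilies of $\cF_r$ whose members all meet a single cell $I$ with $r(I)\ge r$. It has at most $M2^b$ elements, each of cardinality at most $b$. Put
\[
P_r=\sum_{\mathcal G\in\mathcal K_r}(-1)^{|\mathcal G|}\prod_{F\in\mathcal G}\one_F .
\]
Let $x\in I$ and $r\le r(I)$. Every subfamily of $\{F\in\cF_r:x\in F\}$ belongs to $\mathcal K_r$, so $P_r(x)=\prod_{F\in\cF_r}(1-\one_F(x))$. It follows that
\[
P_0(x)\cdots P_h(x)=\prod_{F\in\cF_h}(1-\one_F(x)).
\]
Indeed, both sides vanish if a member of $\cF_{r(I)}$ contains $I$. Otherwise $r(I)=h$, and the identity holds because the families are nested.

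2) Let $\alpha=\PP(F_1\supset I)$, $\beta=\PP(F_1\cap I\neq\emptyset)$ and $x\ge20$. A binomial variable with mean at most $x/10$ reaches $x$ with probability at most $(e/10)^x\le e^{-x}$. So $\PP(\Lambda\ge x)\le e^{-x}$ if $\beta T\le x/10$.

Otherwise $\alpha\ge\beta/4$ by \eqref{eq:ratio}, and some $0\le r<h$ satisfies $x/20<2^r\beta\le x/10$. We have $r(I)>r$ with probability at most $e^{-\alpha2^r}\le e^{-x/80}$. The probability that at least $x$ members of $\cF_r$ meet $I$ is at most $e^{-x}$. Thus $\PP(\Lambda\ge x)\le2e^{-x/80}$. This bound is trivial for $x<20$, and integration gives the claim.
\end{proof}

The next proof uses exponentially distributed shifts, as in the graph decompositions of \cite{MPX}.

\begin{lemma}\label{lem:general}
Let $D=N^2$, and let $\Omega\subset\R^D$ have diameter $\rho$ and satisfy $\cN_\Omega(1)\le N$. Put $n=1+\log N$, $\delta=1/(48n)$ and $k=H_\Omega(\delta)$. Then $\Omega$ has a partition of cost $\exp(Cn^3k\log(2n+\rho))$, with $C$ absolute.
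\end{lemma}

\begin{proof}
Assume that $0\in\Omega$. The cells are the $M\le e^k$ cubes $z+2\delta B$, where $z$ runs over a smallest $\delta$-net. Their union $U$ satisfies $\Omega+\delta B\subset U\subset(\rho+1)B$. Choose $T=2^h$ with $100D^2\le T\le200D^2$, so that $h\le Cn$.

Let $\tau$ be the minimum of $1$ and an exponential variable with mean $1/(6n)$. Since $e^{24n\delta}\le2$ and $2e^{-6n}\le1/T$, we have
\[
\PP(\tau\ge t-4\delta)\le2\,\PP(\tau\ge t)+1/T\qquad(t\in\R),
\]
and the same with $>$ in place of $\ge$. A $1$-Lipschitz function $\varphi$ oscillates by at most $4\delta$ on a cell. Therefore the random sets $\{\varphi\le\tau\}$ and $\{\varphi<\tau\}$ satisfy \eqref{eq:ratio}.

We define a random box by the following independent choices. Take $a$ uniformly from a smallest $1$-net of $\Omega$. Take $v_1,\dots,v_T$ uniformly from the $2D$ signed coordinate vectors, and take copies $\tau_0,\dots,\tau_T$ of $\tau$. Put
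\[
F_i=\{x:v_i\cdot(x-a)\ge3+\tau_0-\tau_i\},\qquad Q=\R^D\setminus\bigcup_{i=1}^TF_i .
\]
Given $a$ and $\tau_0$, the half-spaces $F_i$ are independent, identically distributed, and satisfy \eqref{eq:ratio}. The box $Q$ also satisfies \eqref{eq:ratio}, because $Q=\{\varphi<\tau_0\}$ for $\varphi(x)=\max_i(v_i\cdot(x-a)+\tau_i-3)$.

Let $Q_1,\dots,Q_T$ be independent copies of $Q$. Write $\Lambda_j(I)$ for the load of $I$ in the sequence of half-spaces that defines $Q_j$. Put $b=\lceil160(k+4)\rceil$ and $b'=Cnb$, with $C$ large. Each of the following events has probability at least $9/10$.
\begin{itemize}
\item[1)] Every net point occurs as a center, and every box uses all $2D$ directions. This fails with probability at most $Ne^{-T/N}+2DTe^{-T/(2D)}$.
\item[2)] All loads in the sequence $Q_1,\dots,Q_T$ are at most $b$. By Lemma~\ref{lem:IE}, this fails with probability at most $3Me^{-b/160}$.
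\item[3)] For every cell $I$, any sum of at most $b$ of the numbers $\Lambda_j(I)$, with distinct $j$, is at most $b'$. By independence, this fails with probability at most $M(T+1)^b3^be^{-b'/160}$.
\end{itemize}
Fix an outcome with all three properties. A box with center $a$ contains the interior of $a+2B$, and by 1) it lies in $a+4B$. So the disjoint sets $E_j=Q_j\setminus\bigcup_{i<j}Q_i$ cover $U$ and have diameter at most $8$. We have
\[
\one_{E_j}=\prod_{i<j}(1-\one_{Q_i})-\prod_{i\le j}(1-\one_{Q_i}).
\]
By 2), the first part of Lemma~\ref{lem:IE} applies to both products with the bound $b$. Each term in the resulting factors is the indicator of an intersection of at most $b$ boxes, that is, the product of $1-\one_F$ over all their half-spaces. By 3), the lemma applies to this product with the bound $b'$. After expansion, $\one_{E_j}$ is on $U$ a signed sum of at most
\[
2\bigl[M2^b(M2^{b'})^{h+1}\bigr]^{h+1}\le e^{Cn^3k}
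\]
products of at most $(h+1)^2b'\le Cn^3k$ indicators of coordinate half-spaces. On $U$, each product has the form $\prod_i\one_{J_i}(x_i)$, taken over at most $Cn^3k$ distinct coordinates, with intervals $J_i\subset[-\rho-1,\rho+1]$.

Let $Z$ have independent coordinates with the triangular density on $[-\delta,\delta]$. Put $\psi_j(x)=\PP(x+Z\in E_j)$ for $x\in\Omega$. These functions sum to $1$ and satisfy the diameter condition. Averaging over $Z$ replaces each $\one_{J_i}$ by a function of one variable whose Fourier transform is at most
\[
\min(2\rho+2,\,2/|\xi|)\,\min\bigl(1,\,4/(\delta\xi)^2\bigr)
\]
in modulus. The integral of this bound against $1+|\xi|$ is at most $Cn(\rho+1)$. Since $1+\|\xi\|_1\le\prod_i(1+|\xi_i|)$, the cost is at most $e^{Cn^3k}(Cn(\rho+1))^{Cn^3k}$.
\end{proof}

We now return to $X$. For a compact set $V\subset X$ and $\varepsilon>0$, let $\Gamma(\varepsilon)$ denote either of the quantities
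\begin{align}
&n^3\,H_V\Bigl(\frac{\varepsilon}{48n}\Bigr)\log\Bigl(2n+\frac R\varepsilon\Bigr),\qquad n=H_V(\varepsilon),\label{eq:Ga}\\
&\sum_{j\ge0}(4/\lambda)^j\,H_{\co V}(\varepsilon\lambda^{-j-1}),\qquad\lambda\ge4 .\label{eq:Gb}
\end{align}
The first is always finite. The second may be used with any $\lambda$ for which the series converges.

\begin{theorem}\label{thm:partition}
Let $\sigma$ be a Tauber--Wiener function, let $V\subset X$ be compact, and let $\varepsilon>0$ and $0<\eta<1$. There are at most $e^{C\Gamma(\varepsilon)}$ functions $\psi_j:V\to[0,1]$ with sum $1$, and topological networks $g_j$, such that each set $\{\psi_j>0\}$ has $q$-diameter at most $22\varepsilon$ and
\[
\sum_j\sup_V|\psi_j-g_j|\le\eta .
\]
Each $g_j$ has size at most $\kappa_\sigma(S)^2$ on $V$, where $S=(e^{\Gamma(\varepsilon)}/\eta)^C$ and $C$ is absolute.
\end{theorem}

\begin{proof}
In the case \eqref{eq:Gb}, replace $V$ by $\co V$; only total boundedness is used below. Take an $\varepsilon$-net with $N=\cN_V(\varepsilon)$ points. For each ordered pair $a,b$ of net points, the Hahn--Banach theorem gives $\ell_{ab}\in X^*$ with $|\ell_{ab}|\le q$ and $\ell_{ab}(a-b)=q(a-b)$. The map $\mathsf Tu=(\ell_{ab}(u)/\varepsilon)_{a,b}$ takes values in $\R^D$, where $D=N^2$. Passing to the nearest net points shows that
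\[
\|\mathsf T(u-v)\|\le q(u-v)/\varepsilon\le\|\mathsf T(u-v)\|+4,\qquad u,v\in V .
\]
Fix $u_0\in V$ and apply Lemma~\ref{lem:general} or Lemma~\ref{lem:convex} to $\Omega=\mathsf T(V-u_0)$. The resulting partition pulls back to functions on $V$ with the required diameter bound. For convex $V$, covering a segment shows that $R/\varepsilon\le2N$. So in both cases some number $2\le W\le e^{C\Gamma(\varepsilon)}$ bounds the cost, $D$ and $R/\varepsilon$.

We apply the sampling argument of Maurey and Barron \cite{Barron}. Put $\eta'=\eta/(5W)$. Discarding the frequencies with $\|\xi\|_1>W/\eta'$ changes $\psi_j$ by at most $\eta'$. The real part of what remains is $w\,\E\cos(\xi\cdot x+\beta)$, where $0\le w\le W$ and $(\xi,\beta)$ is random with $|\beta|\le\pi$. This function and its empirical averages are $W^2/\eta'$-Lipschitz.

The cube $WB\supset\Omega$ has a net of mesh $(\eta'/W)^2$ with at most $(W/\eta')^{CD}$ points. By Hoeffding's inequality, some average of at most $CD(W/\eta')^2\log(W/\eta')$ samples has error at most $\eta'$ on this net. It approximates $\psi_j$ within $4\eta'$ on $\Omega$.

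This average is a cosine network of size at most $S$ on $V$, and its coefficients sum to at most $W$. We may assume that $S\ge W/\eta'$. Replacing each cosine by the network in the definition of $\kappa_\sigma(S)$ gives $g_j$, with error at most $5\eta'=\eta/W$.
\end{proof}

\section{The size of DeepONets and operator approximation}

Let $V\subset X$ and $K\subset\R^d$ be compact. When the branch networks are written out, the approximants in \cite[Theorem~3.1]{Ism} take the following form.

\begin{definition}[Size of a topological DeepONet]
A \emph{topological DeepONet of size at most $S$} is an operator
\[
\widehat G(u)(y)=\sum_{i=1}^Nc_i\,\sigma(f_i(u)-\theta_i)\,\sigma(\omega_i\cdot y+\zeta_i),\qquad c_i\in\R^m,\ f_i\in X^*,
\]
for which $N$, $\|c_i\|$, $\sup_V|f_i-\theta_i|$ and $\sup_{y\in K}|\omega_i\cdot y+\zeta_i|$ are all at most $S$.
\end{definition}

For an operator $G:V\to C(K;\R^m)$, put
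\[
\osc_G(t,h)=\sup\bigl\{\|G(u)(y)-G(u')(y')\|:\ q(u-u')\le t,\ \|y-y'\|\le h\bigr\}.
\]

\begin{theorem}\label{thm:main}
Let $\sigma\in C(\R)$ be a Tauber--Wiener function. Let $G:V\to C(K;\R^m)$ be continuous and normalized so that $\|G(u)(y)\|\le1$. Let $\varepsilon>0$ and $h,\eta\in(0,1)$, and let $\Gamma(\varepsilon)$ be given by \eqref{eq:Ga} or \eqref{eq:Gb}. Then there is a topological DeepONet $\widehat G$ with
\[
\sup_{u\in V}\sup_{y\in K}\|G(u)(y)-\widehat G(u)(y)\|\le\osc_G(22\varepsilon,h)+\eta
\]
whose size is at most $\kappa_\sigma(S)^5$, where
\[
S=\bigl(e^{\Gamma(\varepsilon)}/(h\eta)\bigr)^{C}
\]
and $C$ depends only on $K\subset\R^d$. Only the coefficients $c_i$ depend on $G$, and they do so linearly.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:partition} to $V$ with accuracy $\eta/3$, obtaining $\psi_j$ and $g_j$. Apply it also to $K\subset\R^d$ at the scale $h/22$ with the same accuracy, obtaining functions $\chi_l$ and networks $t_l$. For $K$ we use \eqref{eq:Gb} with $\lambda=8$. This series is at most $C\log(2/h)$, because $H_{\co K}(t)\le C\log(2/t)$ for $t\le1$.

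Discard the indices for which $\psi_j$ or $\chi_l$ vanishes identically. Choose points with $\psi_j(u_j)>0$ and $\chi_l(y_l)>0$, and define
\[
\widehat G(u)(y)=\sum_{j,l}G(u_j)(y_l)\,g_j(u)\,t_l(y).
\]
The same sum with $\psi_j\chi_l$ in place of $g_jt_l$ is a convex combination of vectors within $\osc_G(22\varepsilon,h)$ of $G(u)(y)$. The two sums differ by at most
\[
\sum_{j,l}|\psi_j\chi_l-g_jt_l|\le\frac\eta3+\Bigl(1+\frac\eta3\Bigr)\frac\eta3\le\eta .
\]
For $C$ large there are at most $S$ pairs $(j,l)$, and every $g_j$ and $t_l$ has size at most $\kappa_\sigma(S)^2$. Expanding the products gives the size bound.
\end{proof}

\begin{remark}
A continuous operator $G$ is uniformly continuous on the compact set $V$, and $G(V)$ is equicontinuous. Hence $\osc_G(22\varepsilon,h)$ is as small as we wish for suitable $q$, $\varepsilon$ and $h$. Since \eqref{eq:Ga} is finite, Theorem~\ref{thm:main} contains \cite[Theorem~3.1]{Ism}. If $X=C(K_1)$ with $K_1$ compact and $q$ the uniform norm, the functionals $\ell_{ab}$ can be taken to be signed point evaluations. The networks then have the classical form of \cite{CC}.
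\end{remark}

We state the lower bounds for functionals $f:V\to\R$. They apply to DeepONets through the operator $G(u)(y)=(f(u),0,\dots,0)$. Indeed, fixing $y$ and taking the first component turns a DeepONet of size $S$ into a network with the same branch neurons. If $\sigma$ is Lipschitz, this network has size at most $C_\sigma S^2$.

The first lower bound counts sign patterns, following Maiorov's method for ridge functions \cite{Maiorov}. We use Warren's theorem \cite{Warren}: $P$ real polynomials of degree at most $r$ in $s\le P$ variables take at most $(4erP/s)^s$ sign vectors in $\{-1,1\}^P$.

\begin{theorem}\label{thm:lower}
Let $V\subset X$ be compact and convex, let $\sigma\in C(\R)$, and let $\varepsilon>0$. There is a function $f:V\to[-\varepsilon,\varepsilon]$, $1$-Lipschitz for $q$, such that every topological network $g$ with $\sup_V|f-g|\le\varepsilon/512$ has at least
\[
\cN_V(\varepsilon)^{1/10}\,(2+R/\varepsilon)^{-C}
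\]
neurons. The constant $C$ is absolute.
\end{theorem}

\begin{proof}
We may assume that $\cN_V(\varepsilon)\ge2$. Let $t_j=2^j\varepsilon$, and let $J$ be the least integer with $t_J\ge R$. For $0\le j<J$, let $Z_j$ be a largest subset of $V$ that lies in a ball of radius $t_{j+1}$ and has mutual distances greater than $t_j$. Then $\cN_V(t_j)\le|Z_j|\,\cN_V(t_{j+1})$, so $\prod_j|Z_j|\ge\cN_V(\varepsilon)$. Hence some residue class $j_1<j_2<\dots<j_I$ modulo $9$ satisfies
\[
P:=\prod_{i=1}^I|Z_{j_i}|^2\ge\cN_V(\varepsilon)^{2/9}.
\]
Put $Y_{2i-1}=Y_{2i}=Z_{j_i}$, $w_{2i-1}=2^{-i-5}$ and $w_{2i}=2^{-i-1}$. Let $Y_0=\{z_0\}\subset V$ and $w_0=1-\sum_{l\ge1}w_l>0$. For $l\ge1$, the set $w_lY_l$ is $d_l$-separated and has diameter at most $4d_l$, where $d_l=w_lt_{j_{\lceil l/2\rceil}}$. We have $d_{l+1}=16d_l$ and $d_1\ge\varepsilon/64$. Consider the $P$ points
\[
z=\sum_{l=0}^{2I}w_lz_l\in V,\qquad z_l\in Y_l .
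\]
If two tuples last differ at the index $l$, the corresponding points are at distance at least $d_l(1-4/15)\ge\varepsilon/128$. By McShane's extension formula and truncation, each sign vector $s=(s_z)$ therefore gives a $1$-Lipschitz function $f_s$ with $f_s(z)=s_z\varepsilon/256$ and $|f_s|\le\varepsilon/256$.

Choose a power of two $Q\le(2+R/\varepsilon)^C$ with $Q\ge2^{J+5}$ and $2JR/\sqrt Q\le\varepsilon/1024$. For each $z$, form the list $v_1,\dots,v_Q$ in which $z_l$ is repeated $Qw_l$ times. Put $\xi_z=\sum_i\alpha_iv_i$, where $(\alpha_i)$ is uniform on the standard simplex. The total weight of the $l$th group has a beta distribution with mean $w_l$ and variance at most $1/Q$. Hence $\E q(\xi_z-z)\le2JR/\sqrt Q\le\varepsilon/1024$. It follows that if $\sup_V|g-f_s|\le\varepsilon/512$, then $\E g(\xi_z)$ has the sign $s_z$ for every $z$.

Write a term of $g$ as $\varphi\circ\ell$, with $\varphi$ continuous and $\ell\in X^*$, and let $\Phi^{(Q-1)}=\varphi$. The Hermite--Genocchi formula \cite{deBoor} states that
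\[
\E\varphi(\ell(\xi_z))=(Q-1)!\;\Phi[\ell(v_1),\dots,\ell(v_Q)] .
\]
The divided difference on the right depends only on $\Phi,\dots,\Phi^{(Q-1)}$ at the nodes. The set $Y=\bigcup_lY_l$ has $\nu\le(J+1)\sqrt P$ elements. By Hermite interpolation on $\ell(Y)$, we may therefore replace $\Phi$, and so $\varphi$, by a polynomial of degree less than $\nu Q$ without changing any of the $P$ expectations.

Thus, for networks with $N$ neurons, the numbers $\E g(\xi_z)$ are values of $P$ fixed polynomials of degree at most $\nu Q$. Their $N\nu(Q+1)$ variables are the numbers $\ell(v)$, $v\in Y$, and the coefficients of the polynomials replacing the functions $\varphi$. If $N$ neurons suffice for every $f_s$, all $2^P$ sign vectors occur. Then either $N\nu(Q+1)>P$ or Warren's theorem applies, and in both cases
\[
P\le N\nu(Q+1)\log_2(4e\nu QP).
\]
This gives $N\ge P^{9/20}(2+R/\varepsilon)^{-C}$. We take for $f$ the function $f_s$ that needs the most neurons.
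\end{proof}

Let $\mathcal L$ be the class of operators with $\|G(u)(y)\|\le1$ and $\osc_G(t,h)\le t+h$ for all $t,h\ge0$. Let $\mathfrak S(\varepsilon)$ be the least integer $S$ such that each $G\in\mathcal L$ is uniformly within $\varepsilon$ of a topological DeepONet of size at most $S$. If $\sigma$ is Lipschitz and not affine, Theorem~\ref{thm:main} with $h=\eta=\varepsilon/3$ and Lemma~\ref{lem:act} give
\begin{equation}\label{eq:S}
\log\mathfrak S(\varepsilon)\le C\bigl(\Gamma(\varepsilon/66)+\log(2/\varepsilon)\bigr),\qquad0<\varepsilon<1 .
\end{equation}

\begin{corollary}\label{cor:upper}
Let $\sigma$ be Lipschitz and not affine, and let $H_V(\varepsilon)=O(\varepsilon^{-p})$ with $p>0$. Then
\[
\log\mathfrak S(\varepsilon)=O\bigl(\varepsilon^{-p^2-4p}\log(1/\varepsilon)\bigr).
\]
If, in addition, $V$ is convex and $p<1$, then $\log\mathfrak S(\varepsilon)=O(\varepsilon^{-p})$.
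\end{corollary}

\begin{proof}
For the first bound, use \eqref{eq:Ga} in \eqref{eq:S}. For the second, use \eqref{eq:Gb} with $\lambda^{1-p}=8$. The $j$th term of that series is $O(2^{-j}\varepsilon^{-p})$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $\sigma$ be Lipschitz and not affine, and let $V$ be convex with $H_V(\varepsilon)/\log(1/\varepsilon)\to\infty$. Suppose that for some $p<1$ and some $C_0$,
\[
H_V(\theta\varepsilon)\le C_0\,\theta^{-p}H_V(\varepsilon),\qquad0<\theta,\varepsilon<1 .
\]
Then $\log\mathfrak S(\varepsilon)\asymp H_V(\varepsilon)$ as $\varepsilon\to0$. In particular, this holds if $H_V(\varepsilon)\asymp\varepsilon^{-p}$ with $0<p<1$.
\end{corollary}

\begin{proof}
With $\lambda^{1-p}=8$, the series \eqref{eq:Gb} at $\varepsilon/66$ is $O(H_V(\varepsilon))$, and \eqref{eq:S} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} at the scale $512\varepsilon$, and use $H_V(\varepsilon)\le512\,C_0H_V(512\varepsilon)$.
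\end{proof}

We now show that the bound $O(\varepsilon^{-p})$ fails without convexity, and that it fails for convex sets when $p>1$. We need a variant of Maurey's empirical method.

\begin{lemma}\label{lem:sparse}
Let $Y\subset[-1,1]^D$ consist of at most $e^k$ vectors, each with at most $s$ nonzero coordinates, where $1\le k\le s$. For $0<t<1$, the set $\co Y$ is covered by at most $\exp(C\sqrt{sk}\,t^{-1}\log(2D/t))$ sup-norm balls of radius $t$.
\end{lemma}

\begin{proof}
Write $x\in\co Y$ as $\E y$, with $y$ random in $Y$, and put $\mu=t\sqrt{s/k}\ge t$. At most $s/\mu$ coordinates satisfy $\PP(y_i\ne0)>\mu$. Record these coordinates and their values $x_i$ within $t$. There are at most $(CD/t)^{s/\mu}$ possible records.

In any other coordinate, $y_i$ has variance at most $\mu$. By Bernstein's inequality, the average of $T$ copies of $y_i$ differs from $x_i$ by more than $t$ with probability at most $2e^{-Tt^2/(4\mu)}$. For $T=\lceil4\mu t^{-2}\log(4D)\rceil$, one of the at most $e^{kT}$ averages is thus within $t$ of $x$ in all these coordinates. Multiplying the two counts gives the claim.
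\end{proof}

\begin{theorem}\label{thm:counter}
In each of the cases
\[
\text{\rm(i)}\ \ p>0,\ \ \beta=1+p;\qquad\qquad\text{\rm(ii)}\ \ p>1,\ \ \beta=(1+2p)/3,
\]
there are a separable Banach space $X$ and a compact subset $V$ of its unit ball with $H_V(\varepsilon)=O(\varepsilon^{-p})$ and the following property. For every Lipschitz $\sigma$, any topological network that approximates $u\mapsto\|u\|$ within $\varepsilon$ on $V$ has size at least
\[
\exp\bigl(\varepsilon^{-p\beta+o(1)}\bigr)\qquad(\varepsilon\to0).
\]
In case {\rm(ii)}, $V$ is convex.
\end{theorem}

\begin{proof}
We build finite-dimensional blocks and then take their product. Step~2 adapts the polynomial method of Nisan and Szegedy \cite{NS} and Razborov \cite{Razborov}.

\emph{Step 1: the blocks.} Fix an integer $A\ge8$, with $A>18/(p-1)$ in case (ii). For a large integer $L$, put
\[
k=\lceil L^\beta\rceil,\qquad r=k^{-A},\qquad J=10^5Lk^2,\qquad\Delta=J/r^2 .
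\]
Take the rooted tree of depth $L$ in which each inner node has $\Delta$ children. Index the coordinates of $\R^D$ by the nodes other than the root. Since $\beta>1$, we have $D\le e^k$ for large $L$. Let $X_L$ be $\R^D$ with the norm
\[
\|x\|=\max_{\text{branches}}\ \sum_{w\in\text{branch}}|x_w| ,
\]
where a branch runs from the root to a leaf.

For $0\le l<L$ and $0\le j\le\Delta$, let $\mu_{l,j}$ be the law of the following random vector $x$. Choose uniformly a node $v$ of depth $l$ and a set of $j$ of its children. Call these children and the nodes of the path from the root to $v$ \emph{active}. At an active node, $x_w$ is a random sign. At a node at distance $i\ge1$ from the active set, $x_w=r^i\gamma_w$, where $\gamma_w$ is standard Gaussian. All signs and Gaussians are independent. Note that $\mu_{l,1}=\mu_{l+1,0}$ for $l<L-1$.

Conditioning on $\max_w|\gamma_w|\le k$ changes probabilities by at most $2De^{-k^2/2}$. By the Vapnik--Chervonenkis theorem \cite{VC}, a sample of size $CD\eta^{-2}\log(D/\eta)$ from a law on $\R^D$ reproduces, with positive probability, the measures of all half-spaces within $\eta$. For each $l<L$ and $j\le J$ we can thus fix a sample of at most $e^{10k}$ vectors from the conditioned law whose empirical measure is within $e^{-4k}$ of $\mu_{l,j}$ on all half-spaces. Let $Y$ consist of $0$ and all these samples. Then $|Y|\le e^{11k}$.

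Each $y\in Y$ is the sum of three kinds of parts:
\begin{itemize}
\item[1)] a \emph{path part}, formed by the signs on the path to $v$;
\item[2)] a \emph{star part}, formed by the signs on at most $J$ children of $v$;
\item[3)] \emph{noise parts} of orders $i=1,\dots,L$, where the $i$th has at most $2J\Delta^i$ nonzero entries, each of modulus at most $kr^i$.
\end{itemize}
For $y=0$, we let $v$ be the root and all parts be zero. The star part and the total noise each have norm at most $1$, and $\|y\|\le2L$. On the sample of $\mu_{0,0}$ we have $\|y\|\le1$. On the sample of $\mu_{L-1,1}$ we have $\|y\|\ge L$.

\emph{Step 2: for large $L$, no network $g$ of size at most $e^k$ on $Y$ satisfies $|g(y)-\|y\|/L|\le1/4$ on $Y$.} Suppose that $g$ does. Change $\sigma$ outside $[-e^k,e^k]$ so that it is continuous, vanishes outside $[-2e^k,2e^k]$, and is affine on the two remaining intervals. This does not change $g$ on $Y$. The new activation has total variation $O(e^k)$. The $L_2$ norms of it and of its derivative are $O(e^{3k/2})$, and hence so is the $L_1$ norm of its Fourier transform. Therefore, on all of $\R^D$,
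\[
g(x)=\int e^{i\xi\cdot x}d\nu(\xi),\qquad|\nu|(\R^D)\le e^{4k}.
\]
Put $M_{l,j}=\int g\,d\mu_{l,j}$. For $j\le J$, integration by parts in each neuron shows that $M_{l,j}$ differs from the sample mean of $g$ by $O(e^{3k}e^{-4k})$. Hence, for large $L$,
\begin{equation}\label{eq:gap}
|M_{l,j}|\le3\quad(j\le J),\qquad M_{L-1,1}-M_{0,0}\ge1/4 .
\end{equation}

Fix $l$, put $\rho=r^2/4$, and consider the polynomial
\[
F(s)=\sum_{j=0}^\Delta\binom\Delta js^j(1-s)^{\Delta-j}M_{l,j}.
\]
For $0\le s\le1$, it is the mean of $g$ when each child of $v$ is active independently with probability $s$. If $s\le\rho/2$, the expected number of active children is at most $J/8$, so more than $J$ are active with probability at most $e^{-J}$. Thus $|F|\le3+e^{4k-J}\le4$ on $[0,\rho/2]$.

We claim that $|F(s)|\le e^{4k}$ for all complex $s$ with $|s|\le\rho$. Fix $v$ and $\xi$. The mean of $e^{i\xi\cdot x}$ is a number of modulus at most $1$, independent of $s$, times
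\[
\prod_{u\text{ child of }v}\bigl((1-s)e^{-Q_u}+s\,a_u\bigr).
\]
Here, with sums over the proper descendants $w$ of $u$,
\[
Q_u=\frac{r^2}2\Bigl(\xi_u^2+\sum_wr^{2\operatorname{dist}(w,u)}\xi_w^2\Bigr),\qquad
a_u=\cos(\xi_u)\exp\Bigl(-\frac12\sum_wr^{2\operatorname{dist}(w,u)}\xi_w^2\Bigr).
\]
Both $1-a_u$ and $1-e^{-Q_u}$ lie in $[0,\min(2,Q_u/r^2)]$. For $|s|\le\rho$, each factor of the product therefore has modulus at most
\[
e^{-Q_u}+\min(1/2,\,Q_u/4)\le1 .
\]
Averaging over $v$ and integrating against $\nu$ gives a polynomial in $s$ that equals $F$ on $[0,1]$, hence everywhere. This proves the claim.

By Cauchy's estimates, the Taylor polynomial of $F$ of degree $6k$ is within $e^{4k}2^{-6k}\le1$ of $F$ on $[0,\rho/2]$. It is thus bounded by $5$ there, and Markov's inequality for polynomials gives $|F'(0)|\le720k^2/\rho$. Since $F'(0)=\Delta(M_{l,1}-M_{l,0})$, we obtain
\[
|M_{l,1}-M_{l,0}|\le2880k^2/J<1/(10L).
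\]
Summing over $l$ and using $M_{l,1}=M_{l+1,0}$ contradicts \eqref{eq:gap}.

\emph{Step 3: entropy of a block.} Put $Z_L=Y$ in case (i) and $Z_L=\co Y$ in case (ii). We claim that for $0<t\le2L$ the set $Z_L$ is covered by balls of radius $t$, with arbitrary centers, whose number has logarithm at most
\begin{equation}\label{eq:block}
CL(\log L)(L/t)^p .
\end{equation}
Here $C$ depends only on $p$ and $A$. For $t>2L$ one ball suffices.

In case (i), for $t\ge2$ we take as centers the path parts, of which there are at most $L(2\Delta)^L$. For $t<2$ we take all of $Y$, and $\log|Y|\le CL^{1+p}$. Both counts satisfy \eqref{eq:block}.

In case (ii), write a point of $\co Y$ as $\E y$, with $y$ random in $Y$. We first approximate the mean $x$ of the sum of the path and star parts. Let $\pi(w)$ be the probability that the node $v$ of $y$ lies in the subtree rooted at $w$. Call $w$ \emph{heavy} if $\pi(w)>t/(4L)$, and \emph{light} otherwise. The heavy nodes form a rooted subtree with at most $4L^2/t$ nodes. Record this subtree by a depth-first traversal, and record each $x_w$ on it within $t/(4L)$. The logarithm of the number of records is at most
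\[
C(L^2/t)\log(\Delta L/t).
\]

On the light children of heavy nodes, of which there are at most $4\Delta L^2/t$, approximate the mean star part within $t/4$ in the sup norm. For $t\ge4$ we use zero. For $t<4$, Lemma~\ref{lem:sparse} adds at most
\[
C\sqrt{Jk}\,t^{-1}\log(\Delta L/t)\le CL^{1+p}\,t^{-1}\log(\Delta L/t)
\]
to the logarithm of the count. As $p>1$, both contributions satisfy \eqref{eq:block}.

At a light node the mean path part has modulus at most $t/(4L)$. At a node with a light parent, $|x_w|\le t/(4L)$, and we approximate $x_w$ by zero. A branch contains only one light child of a heavy node. So the error in the norm of $X_L$ is at most $L\cdot t/(4L)+t/4=t/2$.

It remains to approximate the mean of each noise part within $t/(2L^2)$ in the sup norm, which gives a total error of at most $t/2$ in $X_L$. Put $\theta_i=t/(2L^2kr^i)$. If $\theta_i\ge1$, we use zero. Otherwise $t<2k^{3-Ai}\le k^{-Ai/2}$. For large $L$ we have $\Delta r^2=J\le k^4$, and the contribution of the order $i$ in Lemma~\ref{lem:sparse} is at most
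\[
C\sqrt{J\Delta^ik}\;\theta_i^{-1}\log(2D/\theta_i)\le k^{9i}\,t^{-1}\log(2/t).
\]
The sum over the relevant $i$ is at most $2t^{-1-18/A}\log(2/t)\le Ct^{-p}$. This proves \eqref{eq:block}.

\emph{Step 4: the product.} Let $L$ run over the sufficiently large powers of two, and let $X$ be the $c_0$-sum of the spaces $X_L$. Put
\[
\varepsilon_L=(L\log^3L)^{-1/p},\qquad V=\prod_L(\varepsilon_L/L)Z_L .
\]
The factors are compact and lie in balls of radius $2\varepsilon_L\to0$. So $V$ is compact, and it is convex in case (ii). By \eqref{eq:block}, the $L$th factor is covered by at most $\exp(C\delta^{-p}/\log^2L)$ balls of radius $\delta$. Since $\sum_L\log^{-2}L<\infty$ over powers of two, $H_V(2\delta)=O(\delta^{-p})$.

Let a network of size $S$ approximate the norm within $\varepsilon$ on $V$. Take the largest $L$ with $\varepsilon_L\ge4\varepsilon$, so that $L=\varepsilon^{-p+o(1)}$. Every factor contains $0$, so we may restrict the network to the $L$th factor. Rescaling gives a network of size at most $S/\varepsilon_L$ on $Y$ that approximates $\|y\|/L$ within $1/4$. By Step~2, $S\ge\varepsilon_Le^k=\exp(\varepsilon^{-p\beta+o(1)})$.
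\end{proof}

\begin{remark}
The lower bounds of \cite{MH,LanSt,Lan} exploit the richness of a class of operators. Theorem~\ref{thm:counter} concerns a single convex functional, and the size it requires exceeds every power of $\cN_V(c\varepsilon)$, for every fixed $c>0$. Unlike Theorem~\ref{thm:lower}, it takes the magnitude of the parameters into account. We do not claim it for the number of neurons alone.
\end{remark}

\section{Examples illustrating the size bounds}

Throughout this section, $\sigma$ is Lipschitz and not affine.

\medskip
\noindent\textbf{Example 1.}
Let $X=C([0,1]^a)$, and let $V$ be the closure of the unit ball of the Sobolev space $W^s_r$, where $s>a$ is an integer and $1\le r\le\infty$. Then $H_V(\varepsilon)\asymp\varepsilon^{-a/s}$ \cite{BS,KT}. By Corollary~\ref{cor:sharp}, the best error on the class $\mathcal L$ with size $S$ has the exact order
\[
(\log S)^{-s/a}.
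\]
For $r=\infty$, this is the rate of \cite{MH} without the factor $\log\log S$. For $a=1$ and $r=2$, any $n$ linear measurements leave a worst-case uniform uncertainty of order at least $n^{-s+1/2}$ \cite[Chapter~VII]{Pinkus}. So the optimal rate cannot be reached by first encoding the input with $O(\log S)$ linear measurements.

\medskip
\noindent\textbf{Example 2.}
Let $V\subset C([-1,1])$ consist of the real functions that extend holomorphically to the disc $|z|<2$ with modulus at most $1$. Here $H_V(\varepsilon)\asymp\log^2(2/\varepsilon)$ \cite{KT}. Corollary~\ref{cor:sharp} gives $\log\mathfrak S(\varepsilon)\asymp\log^2(1/\varepsilon)$.

\medskip
\noindent\textbf{Example 3.}
Let $X$ be a nuclear space, such as $\mathcal S(\R^n)$ or $\mathcal D(U)$. By Mityagin's theorem \cite{Mityagin}, every bounded subset of $X$ has entropy $O(\varepsilon^{-p})$, for every $p>0$ and every continuous seminorm. We apply this to $\co V$ in \eqref{eq:Gb}. It follows that $\log\mathfrak S(\varepsilon)=O(\varepsilon^{-p})$ for all $p>0$, for every compact set $V\subset X$, convex or not.

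\medskip
\noindent\textbf{Example 4.}
By the Banach--Mazur theorem, the spaces in Theorem~\ref{thm:counter} embed isometrically in $C([0,1])$. A network on $C([0,1])$ restricts to a network of the same size on the subspace. Both obstructions therefore occur in the original setting of Chen and Chen.

\section{Conclusion}

We have given a quantitative form of the Chen--Chen theorem on locally convex spaces, in which the input set enters only through entropy and diameter. For convex sets of entropy $\varepsilon^{-p}$ with $p<1$, the optimal size of a topological DeepONet lies between two powers of the covering number. The upper bound fails in general for each $p>1$, and without convexity it fails for each $p>0$.

Two questions are left open. The first is the behavior of convex sets at the endpoint $p=1$. The second is the exact worst-case exponent of $\log\mathfrak S(\varepsilon)$ for arbitrary compact sets, which we have placed between $p^2+p$ and $p^2+4p$.

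\end{document}
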